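\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\supp}{supp}

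\title[Analytic Dependence for Random Diffeomorphisms]{Analytic Dependence of Physical Measures and Lyapunov Moments for Random Diffeomorphisms that are Hyperbolic on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study compositions of i.i.d.\ diffeomorphisms of a closed manifold of any dimension. The maps are drawn from a $C^2$-bounded set according to a law which, on average, expands all tangent $k$-planes and contracts their normal spaces. The law may be finitely supported, and the maps may be far from volume preserving. We prove that there are finitely many physical measures and that they depend analytically on the law in total variation, as long as the support is not enlarged. If the physical measure is unique, the support may be enlarged, and the Lyapunov moment function is also analytic near the origin, for the exterior powers at which the law has a gap on average. When the bounded set contains a neighbourhood of the identity, all these hypotheses hold on a weak$^*$ open and dense set of laws, on which every Lyapunov exponent is therefore analytic. The proofs rest on a new quasi-compactness theorem on the flag bundle.
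\end{abstract}
\maketitle

\section{Introduction}

Stationary measures and Lyapunov exponents describe the long-time behaviour of a random dynamical system, and one wants to know how they respond to a change in the noise. Let $f^n_\omega=\omega_n\circ\dots\circ\omega_1$ be a composition of independent diffeomorphisms with law $\mu$. We are interested in the dependence on $\mu$ of the statistics of $f^n_\omega x$ and of the growth rate
\[ \lim_{n\to\infty}\frac1n\ln\|D_xf^n_\omega\| \]
for Lebesgue-typical points $x$.

For linear maps much is known. Following work of Ruelle \cite{Rue} on positive matrices, Peres \cite{Per} showed that a simple top exponent is analytic in the positive weights given to finitely many matrices. Amorim, Dur\~aes and Melo \cite{ADM} obtained analyticity in the total variation norm. Chalhoub, Goverse, Lamb and Rasmussen \cite{CGLR} extended this to the Lyapunov moment function and the projective stationary measure of strongly irreducible proximal laws. They also raised the question that we take up here: how do the invariant measures and invariant manifolds of a nonlinear system depend on the law of the noise?

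The mechanism behind \cite{CGLR} is due to Le Page \cite{LP}. The projective action contracts on average, so its Koopman operator has a spectral gap on H\"older functions. This extends to nonlinear maps that contract on average \cite{BM}, and analyticity is also known for cocycles over random rotations \cite{BST}. The mechanism breaks down once the dynamics has a positive exponent, because nearby points then separate. Noise with a smooth density restores compactness, but a finitely supported law has no such smoothing effect.

The chaotic regime has recently been studied under conditions of expansion on average; see \cite{DK,BRH,Zha} for their earlier use and related rigidity results. DeWitt and Dolgopyat proved exponential mixing for area-preserving surface maps \cite{DD1} and quasi-compactness on Sobolev spaces for conservative coexpanding systems \cite{DD2}. Ergodicity and equidistribution in or near the conservative regime are treated in \cite{DDZ,BZ}. Ben Ovadia \cite{BO} obtained quasi-compactness on a Sobolev space for dissipative maps, under a condition called effective expansion on average. Where such a spectral gap holds, perturbation theory controls the stationary measure on the manifold. These spaces do not carry the dynamics of tangent directions, which determines the exponents. For the exponents, the closest result we know is due to Barrientos \cite{Bar}. It gives H\"older continuity in Wasserstein distances, jointly in the law and the stationary measure, and leaves the dependence of that measure on the law as an input.

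We prove analyticity in the chaotic regime, in every dimension, with no assumption on volume or on the smoothness of the noise, and without invariant cones. Our hypothesis is that $\mu$ expands $k$-planes and contracts their normal spaces on average. Individual exponents need, in addition, the corresponding gaps on average, and the moment function needs uniqueness of the physical measure. We also show that all these hypotheses hold together on an open and dense set of laws. Thus the conclusions of \cite{CGLR} hold for typical nonlinear systems, in the sense of Theorem \ref{thm:generic}.

The idea is that, although nearby points separate, nearby $k$-dimensional discs approach each other. Le Page's argument can therefore be run on discs. Our norms are modelled on those of Gou\"ezel and Liverani \cite{GL} and of Demers and Liverani \cite{DL} for uniformly hyperbolic maps, and on the standard pairs of \cite{Dol,DD1}. The new features are that discs in all directions are allowed, that their curvature may grow as their size decreases, and that they are lifted to the flag bundle. The resulting Lasota--Yorke inequality needs neither stable manifolds nor coupling.

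Two parts of the question remain open. We do not treat systems with a zero exponent, and for unstable manifolds we control only the distribution of their tangent spaces.

\section{Set-up and Statement of the Main Results}

Let $M$ be a closed connected smooth manifold of dimension $d\ge1$. We fix an embedding $M\subset\R^D$ and use the induced metric and the normalised volume $\vol$. Throughout, $S\subset\Diff^2(M)$ is a \emph{bounded} set: a Borel set on which the first and second derivatives of $f$ and $f^{-1}$ are uniformly bounded. We write $P(S)$ for the probability measures on $S$, and $\cM(S)$ for the Banach space of complex measures with the total variation norm. The weak$^*$ topology on $P(S)$ is defined by bounded continuous functions. For $\mu\in P(S)$, the sequence $\omega=(\omega_n)$ has law $\Prob_\mu=\mu^{\otimes\mathbb N}$, with expectation $\E_\mu$.

For a diffeomorphism $g$ and a subspace $E\subsetneq T_xM$, put
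\[ a(g,E)=\big\|(D_xg|_E)^{-1}\big\|,\qquad b(g,E)=\big\|D_xg:T_xM/E\to T_{gx}M/D_xg(E)\big\|, \]
with $a(g,\{0\})=0$.

\begin{definition}\label{def:type}
Let $0\le k<d$. The law $\mu$ is \emph{$k$-hyperbolic on average} if, for some $n\geq1$,
\[ \sup_{\dim E=k}\E_\mu[\ln a(f^n_\omega,E)]<0\qquad\text{and}\qquad\sup_{\dim E=k}\E_\mu[\ln b(f^n_\omega,E)]<0. \]
It has a \emph{gap at $j$}, where $0<j<d$, if for some $n\ge1$,
\[ \sup_{\dim E=j}\E_\mu[\ln (ab)(f^n_\omega,E)]<0. \]
It is \emph{of type $(k,I)$} if it is $k$-hyperbolic on average and has a gap at every $j\in I$. Here $I\subset\{1,\dots,d-1\}$ may be empty.
\end{definition}

The suprema include all base points, and the condition on $a$ is void if $k=0$. Since $a$ and $b$ are submultiplicative, the conditions do not depend on the metric. If $k\ge1$, one may always include $k$ in $I$. Conditions of this form appear in \cite{Zha}, and the gap condition is that of \cite{BZ}, indexed differently.

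\begin{definition}
The \emph{weight} of a probability measure $\nu$ on $M$ is the $\Prob_\mu\otimes\vol$-measure of the set of $(\omega,x)$ for which $\frac1n\sum_{i<n}\delta_{f^i_\omega x}\to\nu$. We call $\nu$ \emph{physical} if its weight is positive. We call $\mu$ \emph{aperiodic} if each convolution power $\mu^{*n}$ has exactly one physical measure.
\end{definition}

Let $\pi:X\to M$ be the bundle of flags $z=(x,(E_j)_{j\in I})$, where the $E_j\subset T_xM$ are nested and $\dim E_j=j$. If $I=\emptyset$, then $X=M$. A diffeomorphism $g$ induces a map $\hat g$ of $X$. Put $J=I\cup\{d\}$ and $E_d=T_xM$.

An ergodic stationary measure $\nu$ has Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$. Suppose that $\lambda_j>\lambda_{j+1}$ for $j\in I$. In the two-sided stationary process, let $F_j$ be the sum of the Oseledets spaces of the $j$ largest exponents. The \emph{Oseledets lift} $\hat\nu$ is the law of $(x,(F_j)_{j\in I})$ on $X$. It is the analogue of the projective stationary measure. If $\lambda_k>0>\lambda_{k+1}$, then $F_k$ is the tangent space of the unstable manifold.

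The \emph{Lyapunov moment function} is defined, when the limit exists, by
\begin{equation}\label{eq:moment}
\Lambda_\mu(q)=\lim_{n\to\infty}\frac1n\ln\int_M\E_\mu\Big[\prod_{j\in J}\|{\wedge^j}D_xf^n_\omega\|^{q_j}\Big]\,d\vol(x),\qquad q\in\R^J.
\end{equation}

Fix $\alpha\in(0,1]$, and let $\mathcal C^\alpha(X)$ be the space of $\alpha$-H\"older functions. The following two theorems are our main results.

\begin{theorem}\label{thm:general}
Let $S$ be bounded and let $\mu_0\in P(S)$ be of type $(k,I)$, with support $W\subset S$.
\begin{enumerate}
\item The law $\mu_0$ has finitely many physical measures $\nu_1,\dots,\nu_m$, and their weights sum to one. Each is ergodic and stationary, has $k$ positive and $d-k$ negative exponents, and satisfies $\lambda_j>\lambda_{j+1}$ for $j\in I$.
\item On a neighbourhood $U$ of $\mu_0$ in $\cM(W)$ there are analytic maps
\[ \mu\mapsto\hat\nu_{i,\mu}\in\mathcal C^\alpha(X)^*,\qquad \mu\mapsto w_i(\mu)\in\CC,\qquad 1\le i\le m, \]
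such that every probability $\mu\in U$ has exactly $m$ physical measures, with Oseledets lifts $\hat\nu_{i,\mu}$ and weights $w_i(\mu)$.
\item For each of these measures and each $j\in J$, the sum $\lambda_1+\dots+\lambda_j$ extends analytically to $U$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:unique}
Let $S$ be bounded and let $\mu_0\in P(S)$ be of type $(k,I)$, with exactly one physical measure. There are neighbourhoods $U\subset\cM(S)$ of $\mu_0$ and $V\subset\CC^J$ of $0$, and analytic maps
\[ V\times U\ni(q,\mu)\mapsto\Lambda_\mu(q)\in\CC,\qquad U\ni\mu\mapsto\hat\nu_\mu\in\mathcal C^\alpha(X)^*, \]
such that the following holds for every probability $\mu\in U$.
\begin{enumerate}
\item The law $\mu$ has exactly one physical measure $\nu_\mu$, and $\hat\nu_\mu$ is its Oseledets lift.
\item The exponents of $\nu_\mu$ satisfy $\lambda_1+\dots+\lambda_j=\partial_{q_j}\Lambda_\mu(0)$ for $j\in J$.
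\item For real $q\in V$, the limit \eqref{eq:moment} exists and equals $\Lambda_\mu(q)$.
\item If $\mu_0$ is aperiodic, then so is $\mu$, and $\mu^{*n}*\vol\to\nu_\mu$ exponentially fast in $\mathcal C^\alpha(M)^*$. In this case the covariance matrix of $(\ln\|{\wedge^j}D_xf^n_\omega\|)_{j\in J}$ under $\Prob_\mu\otimes\vol$, divided by $n$, converges to the Hessian of $\Lambda_\mu$ at $0$.
\end{enumerate}
In particular, all derivatives of $\Lambda_\mu$ at $0$ are analytic in $\mu$.
\end{theorem}

As in \cite{CGLR}, analytic means Fr\'echet holomorphic. Some hypothesis is needed for such statements. Let $g$ be a north--south map of the circle with multipliers $e^{\pm1}$. The physical measure of $p\delta_g+(1-p)\delta_{g^{-1}}$ jumps from one fixed point to the other at $p=1/2$, and its exponent is $-|2p-1|$.

The next two results show that the hypotheses hold widely.

\begin{theorem}\label{thm:generic}
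Let $S$ be bounded and contain a neighbourhood of the identity in $\Diff^2(M)$. Let $\mathcal G\subset P(S)$ be the set of aperiodic laws that are of type $(k,\{1,\dots,d-1\})$ for some $k$. Then $\mathcal G$ is weak$^*$ open and is dense in total variation. Near each law in $\mathcal G$, the physical measure, the law of the full Oseledets flag, every Lyapunov exponent and the moment function near $0$ are analytic in $\mu\in\cM(S)$.
\end{theorem}

Since $\mathcal G$ is weak$^*$ open, its finitely supported elements are weak$^*$ dense in $P(S)$.

\begin{corollary}\label{cor:surface}
Let $M$ be a surface and $S$ be bounded. Suppose that $\mu\in P(S)$ is expanding on average, that is, $\inf_{|v|=1}\E_\mu[\ln|Df^n_\omega v|]>0$ for some $n$. Suppose also that its support either preserves a smooth area or leaves no nonempty finite set invariant. Then $\mu$ is of type $(1,\{1\})$. Hence each physical measure, its weight, its two exponents and the law of its unstable direction are analytic near $\mu$ in $\cM(\supp\mu)$. For finitely many maps, they are locally real-analytic functions of the positive probability vector.
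\end{corollary}

Section \ref{sec:prelim} introduces a Banach space of distributions on $X$. In Section \ref{sec:operator} we show that the twisted Koopman operator is analytic on this space, and quasi-compact at $q=0$. Section \ref{sec:main} identifies its peripheral spectrum and proves Theorems \ref{thm:general} and \ref{thm:unique}. The other two results are proved in Section \ref{sec:generic}.

\section{Preliminaries}\label{sec:prelim}

Enlarging $S$ only strengthens Theorems \ref{thm:general} and \ref{thm:unique}, so we assume from now on that $S$ contains a neighbourhood of the identity. We embed $X$ in a Euclidean space by recording $x\in\R^D$ and the orthogonal projections of $\R^D$ onto the $E_j$. Let $\Vol$ be the probability on $X$ that projects to $\vol$ and is rotation invariant on the fibres. Define the additive cocycle $\sigma=(\sigma_j)_{j\in J}$ by
\[ \sigma_j(g,z)=\ln\big|\det(D_xg|_{E_j})\big|. \]
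For $q\in\CC^J$ and $\mu\in\cM(S)$, the \emph{twisted Koopman operator} is
\[ \cP_{q,\mu}\phi(z)=\int_Se^{\langle q,\sigma(f,z)\rangle}\phi(\hat fz)\,d\mu(f),\qquad \cP_\mu=\cP_{0,\mu}. \]
It preserves Lipschitz functions, since $\hat f$ and $\sigma(f,\cdot)$ are uniformly Lipschitz for $f\in S$.

We begin with three standard facts. The first goes back to the method of \cite{FK}.

\begin{lemma}\label{lem:average}
Let $\varphi$ be one of $a$, $b$, $ab$ on the bundle of $j$-planes, with $j<d$, and with $j\ge1$ unless $\varphi=b$. For $\mu\in P(S)$ put $u_n(E)=\E_\mu[\ln\varphi(f^n_\omega,E)]$. The following are equivalent:
\begin{enumerate}
\item $\sup u_n<0$ for some $n$;
\item $\sup_E\E_\mu[\varphi(f^n_\omega,E)^t]\to0$ for all sufficiently small $t>0$;
\item $\lim_n\frac1n\int u_n\,d\eta<0$ for every ergodic stationary measure $\eta$ on the bundle.
\end{enumerate}
The set of such $\mu$ is weak$^*$ open.
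\end{lemma}

\begin{proof}
The function $\varphi$ is submultiplicative along orbits, and $\ln\varphi(f^n_\omega,E)=O(n)$. For $n$ as in (1), the inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, gives $\sup_E\E_\mu[\varphi(f^n_\omega,E)^t]<1$ for small $t$. Independence then gives (2). Jensen's inequality gives the converse.

Let $P$ be the Markov operator on the bundle. We have $u_{n+l}\le u_n+P^nu_l$, so the limit in (3) is an infimum, and (1) implies (3). Cutting $[0,n)$ into blocks of length $l$ and averaging over the $l$ offsets gives $u_n\le\frac1l\sum_{i<n}P^iu_l+O(l)$. Suppose that for every $n$ there is a plane $E^{(n)}$ with $u_n(E^{(n)})\ge0$. A limit point $\eta$ of $\frac1n\sum_{i<n}P^{*i}\delta_{E^{(n)}}$ is then stationary and satisfies $\int u_l\,d\eta\ge0$ for all $l$. By ergodic decomposition and dominated convergence, (3) fails.

Finally, $u_n(E)$ is weak$^*$ continuous in $\mu$ and equicontinuous in $E$. Hence $\sup u_n$ is weak$^*$ continuous.
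\end{proof}

\begin{lemma}\label{lem:lift}
Let $\mu$ be of type $(k,I)$ and let $\nu$ be an ergodic stationary measure on $M$. Then $\nu$ has $k$ positive and $d-k$ negative exponents, and $\lambda_j>\lambda_{j+1}$ for $j\in I$. The Oseledets lift $\hat\nu$ is the only stationary probability on $X$ over $\nu$, and
\begin{equation}\label{eq:furstenberg}
\lambda_1+\dots+\lambda_j=\iint\sigma_j(f,z)\,d\mu(f)\,d\hat\nu(z),\qquad j\in J.
\end{equation}
\end{lemma}

\begin{proof}
By compactness, $\nu$ has ergodic stationary lifts to $X$ and to each bundle of $j$-planes. Over such a lift the derivative cocycle preserves the tautological subbundle $E$. The exponents of $\nu$ are therefore those on $E$ together with those on $TM/E$. The limit in Lemma \ref{lem:average}(3) is minus the smallest exponent on $E$ if $\varphi=a$, and it is the largest exponent on $TM/E$ if $\varphi=b$. This gives the signs and the gaps. It also shows that $E_j$ carries the exponents $\lambda_1,\dots,\lambda_j$ for $j\in I$. In the two-sided process, vectors of $E_j$ thus have backward growth rate at most $-\lambda_j$, which forces $E_j=F_j$. Uniqueness and \eqref{eq:furstenberg} follow.
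\end{proof}

\begin{lemma}\label{lem:defect}
The function $Y_j(g,z)=\ln\|{\wedge^j}D_xg\|-\sigma_j(g,z)$ is nonnegative. On the fibre $\pi^{-1}(x)$ it has an exponential moment that is bounded independently of $g$ and $x$.
\end{lemma}

\begin{proof}
Let $e$ be a unit $j$-vector of $E_j$, and let $v$ be the wedge product of the first $j$ right singular vectors of $D_xg$. Then $0\le Y_j\le-\ln|\langle e,v\rangle|$. The variable $|\langle e,v\rangle|$ is distributed as the modulus of a $j\times j$ minor of a Haar orthogonal matrix, which has a finite negative moment.
\end{proof}

For a $k$-plane $E\subset T_xM$ and a flag $z$ over $x$, put
\[ c(g,z)=\max_{j\in I}(ab)(g,E_j),\qquad \tau(g,E,z)=\max\{a(g,E),b(g,E),c(g,z)\}, \]
with $c=0$ if $I=\emptyset$. The tangent space of the Grassmannian at $E_j$ is $\mathrm{Hom}(E_j,T_xM/E_j)$, so $c(g,z)$ bounds the derivative of $\hat g$ along the fibre at $z$. If $\mu$ is of type $(k,I)$, Lemma \ref{lem:average} gives $t_0>0$ such that
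\begin{equation}\label{eq:tau}
\lim_{n\to\infty}\ \sup_{E,z}\E_\mu[\tau(f^n_\omega,E,z)^t]=0\qquad\text{for }0<t\le t_0.
\end{equation}

We now define the Banach space. Put $K=\binom Dk^{1/2}$. By the Cauchy--Binet formula, every $k$-plane $T\subset\R^D$ has an \emph{adapted} coordinate projection $p:\R^D\to\R^k$, meaning that $|v|\le K|pv|$ on $T$. If $k=0$, we regard $\R^0$ as a point of measure one.

\begin{definition}
Let $0<r\le1$. An \emph{$r$-sheet} over an open set $O\subset\R^k$ is a map $\zeta:O\to X$ such that $\gamma=\pi\circ\zeta$ is $C^1$ and, for some coordinate projection $p$,
\[ p\circ\gamma=\mathrm{id},\qquad\|D\gamma\|_\infty\le2K,\qquad\Lip D\gamma\le r^{-1/2},\qquad\Lip\zeta\le r^{-1/2}. \]
Two sheets $\zeta,\tilde\zeta$ are \emph{parallel} if they have the same $O$ and $p$. We then put
\[ \Delta_r(\zeta,\tilde\zeta)=\max\{r^{-1}\|\gamma-\tilde\gamma\|_\infty,\ \|\zeta-\tilde\zeta\|_\infty\}. \]
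An \emph{$r$-plaque} is an $r$-sheet over a ball $B$ of radius $r$. A \emph{test density} on $B$ is a function $\rho:\R^k\to\CC$ that vanishes outside the concentric ball $\frac12B$ and satisfies $|\rho|\le r^{-k}$ and $\Lip\rho\le r^{-k-1}$. The measures $\zeta_*(\rho\,du)$ are called \emph{plaque measures}, and $\cE_r$ is the set of those at scale $r$.
\end{definition}

The flag $\zeta(u)$ need not be related to the tangent plane of $\gamma$. An $r$-sheet is also a sheet at every smaller scale. Every point of $X$ lies in the support of a positive plaque measure at all small scales.

The norm depends on three small parameters $s\le1/3$, $\eps$ and $\beta$, which are chosen in Section \ref{sec:operator}. For a Lipschitz function $\phi:X\to\CC$, put
\begin{align*}
\|\phi\|_1&=\sup\ r^s\Big|\int(\phi\circ\zeta)\,\rho\,du\Big|,\\
\|\phi\|_2&=\sup\ \frac{r^s}{\Delta_r(\zeta,\tilde\zeta)^s}\Big|\int(\phi\circ\zeta-\phi\circ\tilde\zeta)\,\rho\,du\Big|.
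\end{align*}
The suprema run over $0<r\le\eps$, over $r$-plaques or pairs of distinct parallel $r$-plaques, and over test densities. Let $|\phi|_w$ be the first supremum restricted to $r=\eps$. Let $\cB$ be the completion of the Lipschitz functions for
\[ \|\phi\|=\|\phi\|_1+\beta\|\phi\|_2. \]
The formula for the norm remains valid on $\cB$, so positive plaque measures separate the points of $\cB$. The norm is dominated by the $\mathcal C^s$ norm. Hence $\mathcal C^\alpha(X)$ embeds continuously in $\cB$ if $s<\alpha$.

In the rest of this section and in the next, $C$ denotes constants that depend only on $M\subset\R^D$, $k$ and $I$.

\begin{lemma}\label{lem:cut}
Let $r\le\eps$, and let $\zeta,\tilde\zeta$ be parallel $r$-sheets over a bounded set $O$ of Lebesgue measure $|O|$. Suppose that
\begin{equation}\label{eq:density}
|\rho|\le R,\qquad\Lip\rho\le R/r,\qquad O\text{ contains the $2r$-neighbourhood of }\supp\rho.
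\end{equation}
Then $\zeta_*(\rho\,du)$ is a linear combination of elements of $\cE_r$ whose coefficients have absolute sum at most $CR|O|$. Moreover,
\begin{align}
\Big|\int(\phi\circ\zeta)\,\rho\,du\Big|&\le CR|O|\,r^{-s}\|\phi\|_1,\label{eq:cut1}\\
\Big|\int(\phi\circ\zeta-\phi\circ\tilde\zeta)\,\rho\,du\Big|&\le CR|O|\,r^{-s}\Delta_r(\zeta,\tilde\zeta)^s\|\phi\|_2.\label{eq:cut2}
\end{align}
If $r=\eps$, one may replace $\|\phi\|_1$ by $|\phi|_w$ in \eqref{eq:cut1}. If $|\rho|\le\delta R$ with $0<\delta\le1$, then
\begin{equation}\label{eq:cut3}
\Big|\int(\phi\circ\zeta)\,\rho\,du\Big|\le C\delta^{1-s}R|O|\,r^{-s}\|\phi\|_1.
\end{equation}
\end{lemma}

\begin{proof}
Take a partition of unity $(\chi_i)$ on $\R^k$ with $\Lip\chi_i\le C/r$ and $\supp\chi_i\subset\frac12B_i$, where the balls $B_i$ have radius $r$ and bounded overlap. If $\chi_i\rho\ne0$, then $B_i\subset O$, so there are at most $C|O|r^{-k}$ such indices. Each $\chi_i\rho$ is $CRr^k$ times a test density on $B_i$. This proves everything except \eqref{eq:cut3}, which is \eqref{eq:cut1} with $(r,R)$ replaced by $(\delta r,\delta R)$.
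\end{proof}

\begin{lemma}\label{lem:compact}
For Lipschitz $h$ we have $\|h\phi\|\le C(\|h\|_\infty+\Lip h)\|\phi\|$. For each $r\le\eps$, the set $\cE_r$ is relatively compact in $\cB^*$. Consequently the unit ball of $\cB$ is totally bounded for $|\cdot|_w$.
\end{lemma}

\begin{proof}
Assume that $\|h\|_\infty+\Lip h\le1$. If $\rho$ is a test density, so is $(h\circ\zeta)\rho$. Hence $\|h\phi\|_1\le\|\phi\|_1$. For two plaques at distance $\Delta=\Delta_r(\zeta,\tilde\zeta)$, the integral in $\|h\phi\|_2$ equals
\[ \int(\phi\circ\zeta-\phi\circ\tilde\zeta)(h\circ\zeta)\rho\,du+\int(\phi\circ\tilde\zeta)(h\circ\zeta-h\circ\tilde\zeta)\rho\,du. \]
The first term is at most $r^{-s}\Delta^s\|\phi\|_2$. To the second we apply \eqref{eq:cut3} at scale $r/4$, with $R=2r^{-k}$ and $\delta=\min\{\Delta,1\}$. This gives the bound $Cr^{-s}\Delta^s\|\phi\|_1$.

Given a sequence in $\cE_r$, pass to a subsequence with a common $p$ and convergent centres. By the Arzel\`a--Ascoli theorem, we may assume that the plaques and densities converge uniformly on the ball of radius $0.9r$ about the limit centre. By \eqref{eq:cut2} and \eqref{eq:cut3} at scale $r/8$, the subsequence is Cauchy in $\cB^*$. The last assertion is the Arzel\`a--Ascoli theorem on the closure of $\cE_\eps$.
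\end{proof}

\section{Analyticity and Quasi-compactness of the Twisted Koopman Operator}\label{sec:operator}

The following proposition is the main step of the paper.

\begin{proposition}\label{prop:operator}
Let $\mu_0\in P(S)$ be of type $(k,I)$. The parameters $s<\alpha$, $\eps$ and $\beta$ can be chosen so that the following holds.
\begin{enumerate}
\item The operators $\phi\mapsto\phi\circ\hat f$, for $f\in S$, are uniformly bounded on $\cB$ and strongly continuous in $f$. The map $(q,\mu)\mapsto\cP_{q,\mu}\in\mathcal L(\cB)$ is analytic on $\CC^J\times\cM(S)$.
\item There are $N\ge1$ and a weak$^*$ neighbourhood $\mathcal U\subset P(S)$ of $\mu_0$, consisting of laws of type $(k,I)$, such that
\begin{equation}\label{eq:LY}
\|\cP_\mu^N\phi\|\le\tfrac14\|\phi\|+C|\phi|_w,\qquad\mu\in\mathcal U.
\end{equation}
For these $\mu$, the essential spectral radius of $\cP_\mu$ is less than one.
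\item If $\mu_n\to\mu_0$ weak$^*$ in $P(S)$, then $\sup_{\|\phi\|\le1}|\cP_{\mu_n}^l\phi-\cP_{\mu_0}^l\phi|_w\to0$ for each $l$.
\end{enumerate}
\end{proposition}

We first describe the image of two nearby plaques under a composition $g$ of at most $N$ elements of $S$. Constants $C_N$ may depend on $S$ and $N$, but not on $g$, $\eps$ or the plaques. It is essential that the constants $C$ and $C_*$ below do not depend on $N$.

\begin{lemma}\label{lem:image}
There is a constant $C_*$ such that, for every $N$, the following holds when $\eps$ is small enough. Let $g$ be a composition of at most $N$ elements of $S$. Let $r\le\eps$, let $\zeta,\tilde\zeta$ be parallel $r$-plaques over $B=B(u_0,r)$ with $\Delta:=\Delta_r(\zeta,\tilde\zeta)\le\eps$, and let $\rho$ be a test density. Put
\[ T=\operatorname{im}D\gamma(u_0),\qquad\tau=\tau(g,T,\zeta(u_0)),\qquad r'=\min\Big\{\eps,\frac r{C_*(\tau+\tau^6)}\Big\}. \]
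Then there are parallel $r'$-sheets $\zeta',\tilde\zeta'$ over a set $O$, and functions $\rho',\tilde\rho'$ satisfying \eqref{eq:density} at scale $r'$ with $R|O|\le C$, such that
\begin{gather*}
(\hat g\circ\zeta)_*(\rho\,du)=\zeta'_*(\rho'\,du),\qquad(\hat g\circ\tilde\zeta)_*(\rho\,du)=\tilde\zeta'_*(\tilde\rho'\,du),\\
\Delta_{r'}(\zeta',\tilde\zeta')\le C\tau(1+r/r')\Delta,\qquad|\rho'-\tilde\rho'|\le C_N\Delta^{1/2}R.
\end{gather*}
\end{lemma}

\begin{proof}
Extend $g$ to a neighbourhood of $M$ by composing it with the nearest-point projection. Put $\delta=r^{1/2}+\Delta^{1/2}\le2\eps^{1/2}$. Since $k<d$, we have $C_N^{-1}\le\tau\le C_N$. By taking $\eps$ small, we can therefore make any term $C_N\delta$ smaller than any fixed multiple of any fixed power of $\tau$. We do so without further comment.

For a map $v$ on $B$ and $0<l\le r$, one has $\|Dv\|_\infty\le C(\|v\|_\infty/l+l\Lip Dv)$. Taking $v=\gamma-\tilde\gamma$ and $l=r\Delta^{1/2}$ gives
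\begin{equation}\label{eq:interp}
\|D\gamma-D\tilde\gamma\|_\infty\le C\Delta^{1/2}.
\end{equation}

\emph{Step 1: new coordinates.} Let $A=D_{\gamma(u_0)}g$ and let $p'$ be adapted to $AT$. Put $L=(p'|_{AT})^{-1}$ and $Q=\mathrm{id}-Lp'$. Then $\|L\|\le K$ and $Q$ vanishes on $AT$, so
\[ \|QA\|\le(1+K)\,b(g,T)\le C\tau. \]
Define
\[ \psi=p'\circ g\circ\gamma,\qquad H=D(Q\circ g\circ\gamma),\qquad\Psi=D\psi(u_0), \]
and define $\tilde\psi,\tilde H$ in the same way from $\tilde\gamma$. We have $H(u_0)=0$ and $\|\Psi^{-1}\|\le Ka(g,T)\le K\tau$. The following bounds hold for $\psi,H$ and, by \eqref{eq:interp}, also for $\tilde\psi,\tilde H$ with the same $\Psi$:
\begin{equation}\label{eq:psi}
\|D\psi-\Psi\|_\infty+\|H\|_\infty\le C_N\delta,\qquad\Lip D\psi\le C_Nr^{-1/2},\qquad\Lip H\le C\tau r^{-1/2}.
\end{equation}
For the last one, the chain rule gives $\Lip H\le(\|QA\|+C_Nr)r^{-1/2}+C_N$.

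It follows that $\psi$ and $\tilde\psi$ are diffeomorphisms onto open sets and that their inverses are $2K\tau$-Lipschitz. Their Jacobians, divided by $|\det\Psi|$, take values in $[\frac12,2]$ and are $r^{-1}$-Lipschitz.

\emph{Step 2: the images are sheets.} Put $\zeta'=\hat g\circ\zeta\circ\psi^{-1}$ and $\gamma'=\pi\circ\zeta'$. Then $p'\circ\gamma'=\mathrm{id}$ and
\[ D\gamma'=L+\big(H\,(D\psi)^{-1}\big)\circ\psi^{-1}. \]
By \eqref{eq:psi}, we get $\|D\gamma'\|_\infty\le2K$ and
\[ \Lip D\gamma'\le2K\tau\,(C\tau^2+C_N\delta)\,r^{-1/2}\le C\tau^3r^{-1/2}. \]

Both plaques lie within distance $\delta$ of $\zeta(u_0)$. For $z,\tilde z\in X$ in this neighbourhood,
\begin{equation}\label{eq:fibre}
|\hat gz-\hat g\tilde z|\le2\tau|z-\tilde z|+C_N|\pi z-\pi\tilde z|.
\end{equation}
Indeed, choose $z^*$ in the fibre of $z$ with $|z^*-\tilde z|\le C|\pi z-\pi\tilde z|$. Between $z^*$ and $\tilde z$, use that $\hat g$ is $C_N$-Lipschitz. Along the fibre geodesic from $z$ to $z^*$, its derivative is at most $c(g,\zeta(u_0))+C_N\delta$. This proves \eqref{eq:fibre}, and hence
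\[ \Lip\zeta'\le2K\tau\,(2\tau r^{-1/2}+C_N)\le C\tau^2r^{-1/2}. \]
So $\zeta'$ is an $r'$-sheet if $C_*$ is large. The same holds for $\tilde\zeta'=\hat g\circ\tilde\zeta\circ\tilde\psi^{-1}$.

\emph{Step 3: the densities.} Restrict both sheets to $O=\psi(B)\cap\tilde\psi(B)$, so that $|O|\le C|\det\Psi|r^k$. The set $\psi(B)$ contains the $r/(4K\tau)$-neighbourhood of $\psi(\frac12B)$, and likewise for $\tilde\psi$. Also $\|\psi-\tilde\psi\|_\infty\le C_Nr\Delta$. Hence $O$ contains the $r/(8K\tau)$-neighbourhood of $\psi(\frac12B)\cup\tilde\psi(\frac12B)$.

Put $\rho'=(\rho/|\det D\psi|)\circ\psi^{-1}$, extended by zero, and define $\tilde\rho'$ similarly. The two identities of measures are changes of variables. By Step 1,
\[ |\rho'|\le\frac{2r^{-k}}{|\det\Psi|},\qquad\Lip\rho'\le\frac{C\tau r^{-k-1}}{|\det\Psi|}, \]
and likewise for $\tilde\rho'$. If $C_*\ge16K$, then \eqref{eq:density} holds at scale $r'$ with $R=Cr^{-k}/|\det\Psi|$. In particular $R|O|\le C$.

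\emph{Step 4: comparison.} Let $y=\psi(u)=\tilde\psi(\tilde u)\in O$. Then $|u-\tilde u|\le C_Nr\Delta$. The vector $\gamma'(y)-\tilde\gamma'(y)$ lies in $\ker p'$, where $Q$ is the identity. Therefore
\begin{align*}
|\gamma'(y)-\tilde\gamma'(y)|&\le|Qg\gamma(u)-Qg\gamma(\tilde u)|+|Qg\gamma(\tilde u)-Qg\tilde\gamma(\tilde u)|\\
&\le\|H\|_\infty|u-\tilde u|+(\|QA\|+C_Nr)\,r\Delta\le C\tau r\Delta.
\end{align*}
Using \eqref{eq:fibre} for $\zeta(\tilde u)$ and $\tilde\zeta(\tilde u)$, we also get
\[ |\zeta'(y)-\tilde\zeta'(y)|\le C_Nr^{-1/2}|u-\tilde u|+2\tau\Delta+C_Nr\Delta\le3\tau\Delta. \]
This proves the bound on $\Delta_{r'}$. Finally, $|\rho(u)-\rho(\tilde u)|\le C_Nr^{-k}\Delta$, while \eqref{eq:interp} and \eqref{eq:psi} give $\|D\psi(u)-D\tilde\psi(\tilde u)\|\le C_N\Delta^{1/2}$. These two estimates give the bound on $\rho'-\tilde\rho'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:operator}]
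Fix $0<s<\min\{\alpha,1/3,t_0/13\}$, with $t_0$ as in \eqref{eq:tau} for $\mu_0$. Let $N$ be arbitrary for now, and use the notation of Lemma \ref{lem:image}. Apply that lemma with $\tilde\zeta=\zeta$, and then \eqref{eq:cut1}. Treating the cases $r'<\eps$ and $r'=\eps$ separately, we obtain
\begin{equation}\label{eq:one}
r^s\Big|\int(\phi\circ\hat g\circ\zeta)\,\rho\,du\Big|\le C(\tau^s+\tau^{13s})\|\phi\|_1+C|\phi|_w.
\end{equation}

For a pair of plaques with $0<\Delta\le\eps$, write
\[ \int(\phi\circ\hat g\circ\zeta-\phi\circ\hat g\circ\tilde\zeta)\rho\,du=\int(\phi\circ\zeta'-\phi\circ\tilde\zeta')\rho'\,du+\int(\phi\circ\tilde\zeta')(\rho'-\tilde\rho')\,du. \]
We have $r/r'\le C(1+\tau^6)$. By \eqref{eq:cut2}, the first term is at most $Cr^{-s}\Delta^s\tau^s(1+\tau^6)^{2s}\|\phi\|_2$. By \eqref{eq:cut3}, the second is at most $C_Nr^{-s}\Delta^{(1-s)/2}\|\phi\|_1$. Since $(1-s)/2\ge s$, we get
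\begin{equation}\label{eq:two}
\frac{r^s}{\Delta^s}\Big|\int(\phi\circ\hat g\circ\zeta-\phi\circ\hat g\circ\tilde\zeta)\rho\,du\Big|\le C(\tau^s+\tau^{13s})\|\phi\|_2+C_N\eps^{-s}\|\phi\|_1.
\end{equation}
For $\Delta>\eps$, the same inequality follows from \eqref{eq:one} applied to each plaque.

By \eqref{eq:tau}, we can choose $N$ so that
\[ C\sup_{E,z}\E_\mu\big[\tau(f^N_\omega,E,z)^s+\tau(f^N_\omega,E,z)^{13s}\big]<\tfrac18 \]
for $\mu=\mu_0$, with $C$ as in \eqref{eq:one} and \eqref{eq:two}. As in Lemma \ref{lem:average}, this inequality and the type persist on a weak$^*$ neighbourhood $\mathcal U$ of $\mu_0$. Now fix $\eps$ for this $N$. The plane $T$ and the flag $\zeta(u_0)$ do not depend on $g$, so integrating over $g=f^N_\omega$ gives
\[ \|\cP_\mu^N\phi\|_1\le\tfrac18\|\phi\|_1+C|\phi|_w,\qquad\|\cP_\mu^N\phi\|_2\le\tfrac18\|\phi\|_2+C_N\eps^{-s}\|\phi\|_1. \]
The choice $\beta=\eps^s/(8C_N)$ yields \eqref{eq:LY}.

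We conclude (2) as in \cite{Hen}. By Lemma \ref{lem:compact} and \eqref{eq:LY}, the image of the unit ball under $\cP^N_\mu$ is covered by finitely many sets of diameter at most $3/4$. Nussbaum's formula \cite{Nus} bounds the essential spectral radius by this measure of non-compactness, so that of $\cP_\mu$ is at most $(3/4)^{1/N}$.

For (1), uniform boundedness follows from \eqref{eq:one} and \eqref{eq:two} with $g\in S$. For Lipschitz $\phi$, the map $f\mapsto\phi\circ\hat f$ is continuous into $\mathcal C^s(X)$, and density gives strong continuity on $\cB$. Expand
\[ \cP_{q,\mu}\phi=\sum_{n\ge0}\frac1{n!}\int_S\langle q,\sigma(f,\cdot)\rangle^n\,\phi\circ\hat f\,d\mu(f). \]
The $n$th term is a homogeneous polynomial in $(q,\mu)$. By Lemma \ref{lem:compact}, its operator norm is at most $C_N^{n+1}|q|^n\|\mu\|/n!$. This proves analyticity.

For (3), let $\mathcal K_r$ be the closed absolutely convex hull of $\cE_r$. It is norm compact in $\cB^*$. Lemmas \ref{lem:image} and \ref{lem:cut} show that $\hat f_*\mathcal K_r\subset C\mathcal K_{r/C_N}$ for $f\in S$. For fixed $l$, the sets $(\cP^l_\mu)^*\cE_\eps$ with $\mu\in P(S)$ therefore lie in a single compact set. Take any $\ell_n\in\cE_\eps$. The functionals $(\cP_{\mu_n}^l-\cP_{\mu_0}^l)^*\ell_n$ form a relatively compact sequence. They tend to zero on each Lipschitz $\phi$, because $\cP^l_{\mu_n}\phi\to\cP^l_{\mu_0}\phi$ uniformly. Hence they tend to zero in norm, which is (3).
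\end{proof}

\section{Proof of Theorems \ref{thm:general} and \ref{thm:unique}}\label{sec:main}

We keep $\cB$ and $\mathcal U$ from Proposition \ref{prop:operator}, and from now on constants may depend on all the data. Call a measure on $X$ \emph{admissible} if integration against it extends to an element of $\cB^*$. Admissibility is preserved under multiplication by Lipschitz functions and under $\hat f_*$ for $f\in S$.

We use an auxiliary smoothing law. The value and the derivative of a vector field at a point can be prescribed freely. By compactness, there are therefore finitely many smooth vector fields $v_i$ on $M$ whose lifts span every tangent space of $X$. Put $g_t=\exp(\sum t_iv_i)$. For small $|t|$ we have $g_t\in S$, and $t\mapsto\hat g_tz$ is a submersion for each $z$. For small $\delta>0$, let $\kappa_\delta$ be the law of $g_t$, where $t$ has a smooth density that is supported in $\{|t|\le\delta\}$ and positive at $0$. The transition kernel of $\kappa_\delta$ on $X$ has a smooth density that is positive on the diagonal.

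If $\ell$ is a positive plaque measure, then $\cP_{\kappa_\delta}^*\ell$ is admissible and has a smooth density that is positive on $\supp\ell$. A finite sum of such measures has a smooth density that is positive everywhere. Dividing by it shows that $\Vol$ is admissible.

\begin{proposition}\label{prop:peripheral}
Let $\mu\in\mathcal U$ and $\cP=\cP_\mu$. There are a finite set $\Theta\ni1$ of roots of unity, nonzero finite-rank spectral projections $\Pi_\xi$, and $\theta<1$, such that
\begin{equation}\label{eq:spectral}
\cP^n=\sum_{\xi\in\Theta}\xi^n\Pi_\xi+O(\theta^n)\qquad\text{in }\mathcal L(\cB).
\end{equation}
The number $m$ of physical measures is the rank of $\Pi_1$. They are ergodic and stationary, and their Oseledets lifts $\hat\nu_i$ are exactly the admissible ergodic stationary probabilities on $X$. We have
\[ \Pi_1\phi=\sum_{i=1}^m\hat\nu_i(\phi)h_i,\qquad\hat\nu_i(h_j)=\delta_{ij},\qquad\sum_ih_i=1, \]
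where $h_i\in\cB$ satisfies $\ell(h_i)\ge0$ for every positive admissible $\ell$. The weights are $w_i=\Vol(h_i)$. Finally, $\mu$ is aperiodic if and only if $\Theta=\{1\}$ and $m=1$.
\end{proposition}

\begin{proof}
\emph{Step 1: the decomposition.} By quasi-compactness, $\cP^n$ is, up to $O(\theta^n)$, a finite sum of terms $\xi^nn^jR_{\xi,j}$ with $|\xi|\ge1$. For a Lipschitz function $\phi$ and a plaque measure $\ell$, the sequence $\ell(\cP^n\phi)$ is bounded. Hence $\ell(R_{\xi,j}\phi)=0$ unless $|\xi|=1$ and $j=0$. Lipschitz functions are dense and plaque measures separate points, so \eqref{eq:spectral} holds with $\Theta$ in the unit circle.

Thus $\Pi_\xi$ is the Ces\`aro limit of $\xi^{-n}\cP^n$. If $\ell$ is positive and admissible, then $\Pi_1^*\ell$ is a positive stationary measure. Moreover $|\ell(\Pi_\xi\phi)|\le\ell(\Pi_1|\phi|)$ for Lipschitz $\phi$, so $\Pi^*_\xi\ell$ has a bounded density with respect to $\Pi_1^*\ell$. The measures $\Pi_\xi^*\ell$ span the range of $\Pi_\xi^*$, again because the $\ell$ separate points.

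\emph{Step 2: ergodic components.} Let $\eta$ be an admissible stationary probability, with invariant $\sigma$-algebra $\mathcal I$. For Lipschitz $h$, the mean ergodic theorem gives
\begin{equation}\label{eq:conditional}
\Pi_1^*(h\eta)=\E_\eta[h\mid\mathcal I]\,\eta.
\end{equation}
These conditional expectations form a dense subspace of $L^2(\mathcal I,\eta)$ of finite dimension. So $\eta$ has finitely many ergodic components, and all of them are admissible.

Distinct ergodic measures are mutually singular. The admissible ergodic stationary probabilities $\eta_1,\dots,\eta_m$ therefore form a basis of the range of $\Pi_1^*$. Let $(h_i)$ be the dual basis of the range of $\Pi_1$. Then $\sum h_i=\Pi_11=1$. If $\ell$ is positive and admissible, then $\Pi_1^*\ell=\sum\ell(h_i)\eta_i$ is positive, so $\ell(h_i)\ge0$.

We claim that $w_i:=\Vol(h_i)>0$. Otherwise, for every positive plaque measure $\ell$,
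\[ 0\le(\cP^*_{\kappa_\delta}\ell)(h_i)\le C_{\delta,\ell}\Vol(h_i)=0. \]
Letting $\delta\to0$ and using strong continuity gives $\ell(h_i)=0$. Then $h_i=0$, which contradicts $\eta_i(h_i)=1$.

\emph{Step 3: typical orbits.} Let $z_n=\hat f^n_\omega z$, where $z$ has law $\Vol$. For real Lipschitz functions $\phi,\psi$, formula \eqref{eq:spectral} gives
\[ \E[\phi(z_i)\psi(z_{i+j})]=\sum_{\xi,\xi'\in\Theta}\xi^i\xi'^j\Vol\big(\Pi_\xi(\phi\,\Pi_{\xi'}\psi)\big)+O(\theta^i+\theta^j). \]
By \eqref{eq:conditional}, the term with $\xi=\xi'=1$ equals $G(\phi,\psi):=\sum_lw_l\eta_l(\phi)\eta_l(\psi)$. Put $A_n\phi=\frac1n\sum_{i<n}\phi(z_i)$. Summing the geometric series in the other terms, we get
\[ \E[A_n\phi\,A_{n'}\psi]=G(\phi,\psi)+O(1/n)\qquad\text{for }n\le n'\le2n. \]
So $\E|A_n\phi-A_{n'}\phi|^2=O(1/n)$ in this range, and $A_n\phi$ converges in $L^2$ at rate $O(n^{-1/2})$. It converges almost surely along the squares by Borel--Cantelli, and then along all $n$ because $\phi$ is bounded.

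Hence the empirical measures converge almost surely to a random probability $\eta$ with $\E[\eta(\phi)\eta(\psi)]=G(\phi,\psi)$. This identity extends to bounded Borel functions. Take a Borel partition $(X_l)$ of $X$ with $\eta_l(X_l)=1$. Applying the identity to the indicators of these sets shows that $\eta$ is almost surely carried by a single $X_l$, and that the index $l$ occurs with probability $w_l$. Applying it with both arguments equal to $\mathbf 1_{X_l}(\phi-\eta_l(\phi))$ shows that $\eta=\eta_l$ on this event.

By Lemma \ref{lem:lift}, the measures $\nu_l=\pi_*\eta_l$ are distinct and $\eta_l=\hat\nu_l$. So the $\nu_l$ are exactly the physical measures, and their weights are $w_l$.

\emph{Step 4: periods.} Let $\xi\in\Theta$ and $\eta=\frac1m\sum\hat\nu_i$. By Step 1, there is a bounded function $h\ne0$ with $\cP^*(h\eta)=\xi h\eta$. For the chain started from $\eta$, this reads $\E[h(z_0)\mid z_1]=\xi h(z_1)$. Comparing $L^2$ norms gives $h(z_0)=\xi h(z_1)$ almost surely. Hence $h^j\eta$ is a nonzero eigenmeasure with eigenvalue $\xi^j$.

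If $\xi^j\notin\Theta$, then for Lipschitz $\phi$ the Ces\`aro means of $\xi^{-jn}(u\eta)(\cP^n\phi)$ tend to zero for all Lipschitz $u$, and so for all $u\in L^1(\eta)$. This is false for $u=h^j$ and a suitable $\phi$. So $\Theta$ contains all powers of $\xi$, and $\xi$ is a root of unity. Steps 1--3 also apply to $\mu^{*n}$ and $\cP^n$. They show that $\mu^{*n}$ has $\sum_{\xi^n=1}\operatorname{rank}\Pi_\xi$ physical measures, which gives the last assertion.
\end{proof}

We now apply analytic perturbation theory \cite[Chapter VII]{Kat}, as in \cite{CGLR}. Let $\Theta$, $\hat\nu_i$ and $h_i$ refer to $\mu_0$. Choose $\theta<1$ so that the rest of the spectrum of $\cP_{\mu_0}$ lies in $\{|\xi|<\theta\}$. Choose a circle $\Gamma$ about $1$ whose closed disc lies in $\{|\xi|>\theta\}$ and meets $\Theta$ only at $1$. By Proposition \ref{prop:operator}(1) and the Neumann series, the resolvent of $\cP_{q,\mu}$ exists on $\Gamma$ and on $\{|\xi|=\theta\}$, and is analytic in $(q,\mu)$ near $(0,\mu_0)$. Hence
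\[ \Pi_{q,\mu}=\frac1{2\pi i}\int_\Gamma(\xi-\cP_{q,\mu})^{-1}\,d\xi \]
is an analytic family of projections of rank $m$. The spectrum of $\cP_{q,\mu}$ in $\{|\xi|>\theta\}$ consists of eigenvalues of constant finite total multiplicity. We take the neighbourhood so small that all its probability measures lie in $\mathcal U$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Part (1) follows from Proposition \ref{prop:peripheral} and Lemma \ref{lem:lift}.

For (2), we must show that the eigenvalue $1$ does not split. Let $\mathcal V_i$ be the set of $\ell\in\cB^*$ such that $\ell(h_j\circ\hat g)=0$ for all $j\ne i$ and all finite compositions $g$ of elements of $W$, including the identity. It is a closed subspace, and it is invariant under $\cP^*_\mu$ for every $\mu\in\cM(W)$. For $j\neq i$, the function
\[ (f_1,\dots,f_n)\mapsto\hat\nu_i(h_j\circ\hat f_n\circ\dots\circ\hat f_1) \]
is continuous and nonnegative, and its $\mu_0^{\otimes n}$-integral is $\hat\nu_i(h_j)=0$. So it vanishes on $W^n$, and $\hat\nu_i\in\mathcal V_i$.

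For $\mu\in\cM(W)$ near $\mu_0$, define the analytic maps
\[ \hat\nu_{i,\mu}=\Pi_{0,\mu}^*\hat\nu_i,\qquad w_i(\mu)=\Vol(\Pi_{0,\mu}h_i). \]
The resolvent of $\cP_\mu^*$ preserves $\mathcal V_i$ for large $|\xi|$, and by analytic continuation it does so on $\Gamma$. Hence $\hat\nu_{i,\mu}\in\mathcal V_i$.

Now let $\mu$ be a probability. Then $\Pi_{0,\mu}1=1=\sum h_j$, so $\hat\nu_{i,\mu}(h_j)=\delta_{ij}$. Since $\Pi_{0,\mu}$ has rank $m$, it follows that
\begin{equation}\label{eq:basis}
\ell=\sum_j\ell(h_j)\,\hat\nu_{j,\mu}\qquad\text{for every $\ell$ in the range of }\Pi^*_{0,\mu}.
\end{equation}
The functional $\cP_\mu^*\hat\nu_{i,\mu}$ lies in this range and in $\mathcal V_i$, and it has mass one. By \eqref{eq:basis}, it equals $\hat\nu_{i,\mu}$. So $\Pi_{0,\mu}$ is the projection $\Pi_1$ of Proposition \ref{prop:peripheral} for $\mu$. Thus $\mu$ has $m$ physical measures, and $\hat\nu_{i,\mu}$ is a stationary probability.

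Each ergodic component of $\hat\nu_{i,\mu}$ is admissible and is dominated by a multiple of $\hat\nu_{i,\mu}$. It therefore vanishes on $h_j$ for $j\ne i$, and by \eqref{eq:basis} it equals $\hat\nu_{i,\mu}$. So the $\hat\nu_{i,\mu}$ are the Oseledets lifts of the physical measures. Applying \eqref{eq:basis} to $\Pi_{0,\mu}^*\Vol$ identifies their weights as $w_i(\mu)$. Part (3) follows from \eqref{eq:furstenberg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Here $m=1$, so $\Gamma$ encloses a single simple eigenvalue of $\cP_{q,\mu}$. We write it as $e^{\Lambda_\mu(q)}$ and define
\[ \Lambda_\mu(q)=\ln\frac{\Vol(\cP_{q,\mu}\Pi_{q,\mu}1)}{\Vol(\Pi_{q,\mu}1)},\qquad\hat\nu_\mu=\Pi_{0,\mu}^*\Vol. \]
The numerator and denominator are close to $1$, so both maps are analytic. Let $\mu$ be a probability. Then the eigenvalue at $q=0$ is $1$, and Proposition \ref{prop:peripheral} gives (1). Differentiate $\cP_{q,\mu}\Pi_{q,\mu}1=e^{\Lambda_\mu(q)}\Pi_{q,\mu}1$ at $q=0$ and apply $\hat\nu_\mu$. This gives $\partial_{q_j}\Lambda_\mu(0)=\iint\sigma_j\,d\mu\,d\hat\nu_\mu$, and (2) follows from \eqref{eq:furstenberg}.

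For (3), put
\[ Z_n(q)=\Vol(\cP_{q,\mu}^n1)=\int_X\E_\mu\big[e^{\langle q,\sigma(f^n_\omega,z)\rangle}\big]\,d\Vol(z). \]
Let $q$ be real and small. By Lemma \ref{lem:defect} and the inequalities of H\"older and Jensen, $Z_n$ and the integral in \eqref{eq:moment} agree up to a factor bounded above and below. Also $Z_n>0$ and $e^{-C|q|}\le Z_{n+1}/Z_n\le e^{C|q|}$. The series
\[ \sum_nZ_n\xi^{-n-1}=\Vol\big((\xi-\cP_{q,\mu})^{-1}1\big) \]
continues meromorphically to $\{|\xi|>\theta\}$. Its coefficients are positive, so by Pringsheim's theorem it is singular at $\limsup Z_n^{1/n}$. For small $q$ this point lies inside $\Gamma$, so it equals $e^{\Lambda_\mu(q)}$.

For the lower bound, let $Q$ be the monic polynomial whose roots are the other eigenvalues in $\{|\xi|>\theta\}$, counted with algebraic multiplicity. Then
\[ \Vol\big(\cP_{q,\mu}^nQ(\cP_{q,\mu})1\big)=e^{n\Lambda_\mu(q)}\,Q(e^{\Lambda_\mu(q)})\Vol(\Pi_{q,\mu}1)+O(\theta^n). \]
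The left side is $O(Z_n)$, and the coefficient on the right is nonzero. So $e^{n\Lambda_\mu(q)}=O(Z_n)$, which proves (3).

If $\mu_0$ is aperiodic, there are no other eigenvalues in $\{|\xi|>\theta\}$. Hence
\[ \cP_{q,\mu}^n=e^{n\Lambda_\mu(q)}\Pi_{q,\mu}+O(\theta^n), \]
uniformly for small complex $q$. At $q=0$ this gives aperiodicity and exponential convergence. It also gives $\ln Z_n(q)=n\Lambda_\mu(q)+O(1)$ for large $n$. By Cauchy's estimates, the covariance matrix of $\sigma(f^n_\omega,z)$ is $nD^2\Lambda_\mu(0)+O(1)$. The variables $Y_j(f^n_\omega,z)$ are bounded in $L^2$ by Lemma \ref{lem:defect}, so adding them changes the covariance by $O(\sqrt n)$. This proves (4).
\end{proof}

\section{Proof of Theorem \ref{thm:generic} and Corollary \ref{cor:surface}}\label{sec:generic}

The proof of openness is a variant of the stability argument of Keller and Liverani \cite{KL}. For density we add smooth noise, in the spirit of \cite{Pot,ES} in the conservative case; see also \cite{Bar}. We then use analyticity along a segment to remove zero and multiple exponents.

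\begin{proof}[Proof of Theorem \ref{thm:generic}]
\emph{Openness.} Let $\mu_0$ be aperiodic and of any type $(k,I)$, and let $\mu_n\to\mu_0$ weak$^*$. Write $\cB=\CC1\oplus\cB_0$ with $\cB_0=\ker\hat\nu_{\mu_0}$. Iterating \eqref{eq:LY} gives
\[ \|\cP_{\mu_n}^{lN}\phi\|\le4^{-l}\|\phi\|+C\sum_{i<l}4^{i+1-l}\,|\cP_{\mu_n}^{iN}\phi|_w. \]
By Proposition \ref{prop:operator}(3) and \eqref{eq:spectral},
\[ \limsup_{n\to\infty}\big\|\cP^{lN}_{\mu_n}|_{\cB_0}\big\|\le4^{-l}+C\sum_{i<l}4^{i+1-l}\theta^{iN}. \]
The right side tends to zero as $l\to\infty$. So for some $l$ and all large $n$, the operator induced by $\cP_{\mu_n}^{lN}$ on $\cB/\CC1$ has norm less than one. By Proposition \ref{prop:peripheral}, $\mu_n$ is aperiodic.

\emph{Laws with a smooth component.} Let $X$ be the full flag bundle, which is connected, and fix $\kappa=\kappa_\delta$. Its kernel is positive near the diagonal, so some iterate of the kernel is bounded below by a positive multiple of $\Vol$. Let $\mathcal D$ be the convex set of $\mu\in P(S)$ such that $\mu\ge t\kappa$ for some $t>0$.

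By Doeblin's theorem, each $\mu\in\mathcal D$ has a unique stationary measure $\eta_\mu$ on $X$, and $\cP_\mu^n\to\eta_\mu$ exponentially fast in the operator norm of $C(X)$. Stationary measures are also unique on $M$, on each Grassmann bundle, and for each convolution power. In particular, $\frac1n\E_\mu[\sigma_j(f^n_\omega,z)]$ converges to $\iint\sigma_j\,d\mu\,d\eta_\mu$ uniformly in $z$. Averaging over fibres and using Lemma \ref{lem:defect}, we find that the exponents of the stationary measure satisfy
\begin{equation}\label{eq:doeblin}
\lambda_1+\dots+\lambda_j=\iint\sigma_j\,d\mu\,d\eta_\mu,\qquad1\le j\le d.
\end{equation}
By perturbation theory on $C(X)$, the exponents are therefore real-analytic along segments in $\mathcal D$. Their sum is at most zero, since $\int\ln|\det D_xf^n_\omega|\,d\vol\le0$ by Jensen's inequality.

Suppose that the exponents of $\mu\in\mathcal D$ are distinct and nonzero, and let $k<d$ be the number of positive ones. By \eqref{eq:doeblin}, the subbundle $E_j$ carries the $j$ largest exponents. Lemma \ref{lem:average} then shows that $\mu$ is of type $(k,\{1,\dots,d-1\})$. Each $\mu^{*n}$ has a physical measure by Theorem \ref{thm:general}(1), and only one stationary measure. Thus $\mu\in\mathcal G$.

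\emph{One law with distinct nonzero exponents.} Take a Morse function on $M$. Choose a metric for which its gradient is linear, with distinct eigenvalues, in Morse coordinates near each local minimum. Let $g\in S$ be a small-time map of the negative gradient flow. For $\Vol$-almost every $z$, the orbit $\hat g^nz$ converges to a local minimum with its attracting flag. At each of these finitely many fixed points, the numbers $\sigma_j(g,\cdot)-\sigma_{j-1}(g,\cdot)$, where $\sigma_0=0$, are negative and strictly decreasing in $j$.

The stationary measure $\eta_t$ of $(1-t)\delta_g+t\kappa$ satisfies
\begin{equation}\label{eq:renewal}
\eta_t=t\sum_{n\ge0}(1-t)^n\,\hat g^n_*(\cP_\kappa^*\eta_t),\qquad\cP_\kappa^*\eta_t\le C\Vol.
\end{equation}
As $t\to0$, every limit point of $\eta_t$ is therefore carried by these fixed points. By \eqref{eq:doeblin}, for small $t$ the law $\mu_*=(1-t)\delta_g+t\kappa$ has distinct negative exponents.

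\emph{Density.} Let $\mu\in P(S)$. For $0<t\le1$, the law $(1-t)\mu+t\mu_*$ lies in $\mathcal D$. Along this segment,
\[ \prod_{j\le d}\lambda_j\ \prod_{j<d}(\lambda_j-\lambda_{j+1}) \]
is real-analytic in $t\in(0,1]$ and nonzero at $t=1$. So it is nonzero for arbitrarily small $t$, and the corresponding laws lie in $\mathcal G$. The last assertion of the theorem follows from Theorem \ref{thm:unique}.
\end{proof}

\begin{remark}
The same construction gives finitely supported chaotic examples that are far from conservative. Let $g\in S$ be any Anosov diffeomorphism, however dissipative, with unstable bundle $E^u$ of dimension $k$. Almost every $k$-plane is transverse to the stable bundle. By \eqref{eq:renewal}, the limit points of $\eta_t$ are therefore carried by $\{E_k=E^u\}$, where $a(g^n,\cdot)$ and $b(g^n,\cdot)$ are less than one for some $n$. By Lemma \ref{lem:average}, $(1-t)\delta_g+t\kappa$ is of type $(k,\{k\})$ for small $t>0$, and it is aperiodic as above. By openness, Theorem \ref{thm:unique} applies to all finitely supported laws that are weak$^*$ close to it.
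\end{remark}

For the corollary we use two known results on random diffeomorphisms from a bounded set. The \emph{invariance principle} \cite{Cra,AV} states that an ergodic stationary measure with no negative exponent is invariant under $\mu$-almost every map. \emph{Ruelle's inequality} \cite[Chapter II]{LQ} states that the fibre entropy of an ergodic stationary measure is at most the sum of its positive exponents.

\begin{proof}[Proof of Corollary \ref{cor:surface}]
Expansion on average is the condition on $a$ for $k=1$. If a smooth area is preserved, then $b/a$ is bounded uniformly over all compositions, and the condition on $b$ follows.

Suppose instead that there is no finite invariant set. Over any ergodic stationary measure on the projective bundle, the tautological line has a positive exponent. By Lemma \ref{lem:average}, it therefore suffices to show that every ergodic stationary measure $\nu$ on $M$ has a negative exponent. Suppose that $\nu$ has none. Then $\nu$ is invariant under $\supp\mu$. It has no atoms, since the atoms of largest mass would form a finite invariant set.

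By Lemma \ref{lem:average}(2) and Taylor's formula, there are $t,n,\delta>0$ such that $u(x,y)=|x-y|^{-t}$ satisfies
\[ \E_\mu[u(f^n_\omega x,f^n_\omega y)]\le\tfrac12u(x,y)\qquad\text{for }0<|x-y|\le\delta. \]
For all $x\ne y$ the left side is at most $\frac12u(x,y)+C$. The measure $\nu\otimes\nu$ is invariant and does not charge the diagonal. Iterating and using concavity, we get
\[ \int\min\{u,R\}\,d(\nu\otimes\nu)\le\int\min\{2^{-l}u+2C,R\}\,d(\nu\otimes\nu). \]
Letting $l\to\infty$ and then $R\to\infty$ shows that $u\in L^1(\nu\otimes\nu)$.

The probability that the orbits of $x$ and $y$ are $\delta$-close at all times $0,n,\dots,ln$ is at most $2^{-l}\delta^tu(x,y)$. Let $\mathcal A$ be a finite partition into sets of diameter less than $\delta$, and put $\mathcal A^\omega_l=\bigvee_{i\le ln}(f^i_\omega)^{-1}\mathcal A$. Integrating over $x$ and $y$ gives
\[ \E_\mu\Big[\sum_{A\in\mathcal A_l^\omega}\nu(A)^2\Big]\le C2^{-l}. \]
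By Jensen's inequality, the expected entropy of $\mathcal A_l^\omega$ is at least $l\ln2-C$. So $\nu$ has positive fibre entropy.

Since $\nu$ is invariant, it is also ergodic and stationary for the law of $f^{-1}$, with the same entropy. Its exponents for that law are $-\lambda_2,-\lambda_1\le0$. This contradicts Ruelle's inequality. Hence $\mu$ is of type $(1,\{1\})$, and Theorem \ref{thm:general} applies.
\end{proof}

\end{document}
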